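\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Mean Field LQG Games with a Backward Major Player:\\ $\epsilon$-Nash Rates under Causal Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar mean field LQG game of Huang, Wang and Wu, in which a major player follows a backward stochastic differential equation (BSDE) and $N$ minor players follow forward equations. Their $O(N^{-1/2})$ equilibrium lets the minor players respond to the future of a major deviation. We ask how accurately the same outcome can be sustained when each minor player responds only to the past of $n\le N$ noisy signals of the major state, through a correction with bounded fourth moment. Assume nonzero couplings and noise. We show that a Nash error $O(n^{-1/2})$ is attainable for every square-integrable terminal value, and give an example in which the exponent $1/2$ cannot be raised. Under a nondegeneracy condition, no such strategies have error below $cn^{-3/5}$ in large populations. The order $n^{-3/5}$ is attained when the terminal value is a constant plus a nonzero Wiener integral and the drift of the BSDE does not contain its martingale integrand.
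\end{abstract}

\section{Introduction}

Mean field games \cite{HMC,LL} provide decentralized strategies for large populations of weakly coupled agents. The quality of these strategies is measured by the largest amount $\epsilon$ that one agent can gain by deviating. Linear-quadratic-Gaussian (LQG) games with a major player were introduced by M.~Huang \cite{H10}. Nguyen and Huang \cite{NH} used an anticipative variational calculation to treat a major state that enters the minor dynamics. J.~Huang, Wang and Wu \cite{HWW} took the major state to be the solution of a BSDE. They derived a Nash certainty equivalence (NCE) system and obtained $\epsilon=O(N^{-1/2})$ for $N$ minor players. For LQ games without a major player, Huang and Yang \cite{HY} later obtained $O(N^{-1})$, which suggests that the rate in \cite{HWW} might be improved in the same way.

There is an obstacle. When the major player deviates in \cite{HWW}, the minor players solve a new backward equation driven by the deviating state. Their present action therefore depends on what the major player is going to do. This is natural when the major player announces its plan, as in the leader--follower models of \cite{BCY,CS}. It is known that Nash formulations can lead to different limits; see Carmona and Zhu \cite{CZ}. Here we keep the model and the outcome of \cite{HWW}, drop the announcement, and ask for the smallest Nash error with which that outcome can be sustained.

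Each minor player observes the past of $n$ of the noisy inputs through which the major state acts on the population. It may add any nonanticipative correction, linear or not, to the feedback of \cite{HWW}, subject to a fourth moment bound along the equilibrium path. The major control must be within $\epsilon$ of the NCE control in mean square. Under the nonvanishing assumptions (H2) below, we prove the following for large populations.
\begin{itemize}
\item The error $O(n^{-1/2})$ can always be attained. For one choice of coefficients and a bounded terminal value, the least error is $n^{-1/2+o(1)}$. Thus, with $n=N$, the exponent of \cite{HWW} survives causality and is the best exponent valid for all data.
\item If one adjoint process of the NCE system does not vanish at the terminal time, the error is at least $cn^{-3/5}$.
\item Suppose that the BSDE drift does not contain the martingale integrand. If the terminal value is a constant plus a nonzero Wiener integral, the least error has order exactly $n^{-3/5}$. For a constant terminal value satisfying the above condition on the adjoint process, it has order $n^{-(3+2r)/(5+4r)}$, where $r$ is the order of vanishing of the major player's tracking error at the terminal time. In both cases we also find the trade-off between the errors of the major and the minor players, in the range where the latter is the smaller.
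\end{itemize}
The exponent $3/5$ arises at the end of the horizon. Informally, a deviation that goes unanswered in the last $\tau$ units of time is worth $\tau^3$. To answer all earlier deviations, the minor players must move the state average quickly on noisy evidence, which costs them $1/(n\tau^2)$. The two quantities agree at $\tau=n^{-1/5}$.

Several ideas come from economics. Bagwell \cite{Bag} showed that noisy observation can destroy the value of commitment in pure equilibria; see \cite{vDH} for mixed equilibria. Our lower bound uses a $\chi^2$ estimate of incentives, in the spirit of Sugaya and Wolitzky \cite{SW}. Our strategies are statistical reviews in the tradition of Radner \cite{Rad}, held at times accumulating at the horizon. A moment bound is needed because of the rare and severe penalties found by Mirrlees \cite{Mir}. Noisy observations in major--minor LQG games have been treated by filtering \cite{FC}, for a different equilibrium. We know of no earlier rates for the problem considered here.

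Section 2 describes the game and the causal strategies. Section 3 collects the facts about the NCE system that we need. Section 4 states and proves the main results, and Section 5 concludes.

\section{Problem formulation}

Fix $T>0$ and independent scalar Brownian motions $W_0,\dots,W_N$. The major player $\mathcal A_0$ and the minor players $\mathcal A_1,\dots,\mathcal A_N$ have the dynamics of \cite{HWW}:
\begin{align}
dx_0&=[A_0x_0+B_0u_0+C_0z_0]\,dt+z_0\,dW_0,& x_0(T)&=\xi,\label{major}\\
dx_i&=[Ax_i+Bu_i+Dx^{(N)}+\alpha x_0]\,dt+\sigma\,dW_i,& x_i(0)&=x_{i0}.\label{minor}
\end{align}
The coefficients are real constants, and a superscript $(N)$ denotes the average over $1\le i\le N$. Let $\F^{w_0}_t$ be the augmented filtration of $W_0$, and $\F_t$ that of all the Brownian motions and initial states. The terminal value $\xi$ belongs to $L^2(\F^{w_0}_T)$. The control spaces are $\U_0=L^2_{\F^{w_0}}(0,T;\mathbb R)$ and $\U_i=L^2_{\F}(0,T;\mathbb R)$. We write
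\[
\langle f,f'\rangle=\E\int_0^Tff'\,dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad \E_t=\E[\,\cdot\,|\F_t],\qquad \E^{w_0}=\E[\,\cdot\,|\F_T^{w_0}].
\]
The costs are
\begin{align*}
J_0&=\tfrac12\big\{Q_0\|x_0-x^{(N)}\|^2+R_0\|u_0\|^2+H_0x_0(0)^2\big\},\\
J_i&=\tfrac12\big\{Q\|x_i-x^{(N)}\|^2+R\|u_i\|^2+H\,\E x_i(T)^2\big\}.
\end{align*}
The following assumptions are in force throughout.
\begin{description}
\item[(H1)] The $x_{i0}$ are i.i.d., with mean $x$ and finite variance, and are independent of the Brownian motions.
\item[(H2)] $\alpha,\sigma,B,B_0\ne0$; \ $Q_0,R_0,R,H>0$; \ $Q,H_0\ge0$.
\end{description}
Put $a=A+D$, $b=B^2/R$ and $b_0=B_0^2/R_0$. Let $P$ be the bounded solution of
\[
\dot P+2AP-bP^2+Q=0,\qquad P(T)=H,
\]
and put $\bar A=a-bP$. The strategies of \cite{HWW} consist of a control $\tilde u_0\in\U_0$ and the feedback $-BR^{-1}(Px_i+k)$. The $\F^{w_0}$-adapted processes $\tilde u_0$ and $k$ are recalled in Section 3. In \cite{HWW}, $k$ is recomputed when $\mathcal A_0$ deviates. Here $k$ stays fixed, and any further response must be based on the signals
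\begin{equation}\label{signal}
Y_l(t)=\alpha\int_0^tx_0(s)\,ds+\sigma W_l(t),\qquad 1\le l\le N.
\end{equation}

Fix $\kappa>0$ and let $1\le n\le N$. An \emph{$n$-profile} consists of a major control $\tilde u_0+v^\circ\in\U_0$, sets $\mathcal N_i\subset\{1,\dots,N\}$ of size $n$, and nonanticipative Borel functionals $\phi_i$. Player $\mathcal A_i$ uses
\begin{equation}\label{strategy}
u_i=-BR^{-1}(Px_i+k)+w_i,\qquad w_i(t)=\phi_i\big(t,W_0,(x_{l0},Y_l)_{l\in\mathcal N_i}\big).
\end{equation}
We write $w_i^v$ for the correction realized when $\mathcal A_0$ plays $\tilde u_0+v$, and $J_0(v)$ for the resulting cost of $\mathcal A_0$. Without a superscript, $w_i$ means $w_i^{v^\circ}$. The profile is \emph{admissible} if
\begin{equation}\label{moment}
\E\Big(\int_0^Tw_i^2\,dt\Big)^2\le\kappa,\qquad 1\le i\le N.
\end{equation}
Given $W_0$, a change of $v$ is a Cameron--Martin shift of the signals. The laws of the observations under different $v$ are therefore equivalent. In particular every $w_i^v$ has square-integrable paths, and $J_0(v)\in[0,\infty]$ is well defined.

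\begin{remark}\emph{The signal $Y_l$ is the exogenous input of \eqref{minor}. For $n=N$ and a given $u_0$, the observations generate all of $\F_t$. So along the equilibrium path \eqref{strategy} is then no restriction, and it only specifies the response to deviations. The $\phi_i$ may be discontinuous and may depend on $i$, $n$ and $N$. No minor player can influence the signals, so the minor players respond to one another only through the term $Px_i$. Moment bounds also appear in the $\epsilon$-Nash definition of \cite{CZ}. Remark \ref{mirrlees} shows that \eqref{moment} cannot simply be dropped.}\end{remark}

\textbf{Problem (I).} Find the smallest Nash error of an admissible $n$-profile whose major control is close to $\tilde u_0$, in the sense of Definition \ref{def} below.

\medskip
Positive constants $c,C$ may depend on the data of the model and on $\kappa$. They never depend on $n$, $N$ or the profile.

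\section{The Limiting Problem and the NCE System}

We begin with the equation for the mean field of optimizing minor players.

\begin{lemma}\label{response}
Let $F$ be continuous and $\F_t$-adapted, with $\sup_t\E F(t)^2<\infty$. The equation
\begin{equation}\label{resp}
y(t)=F(t)+\int_0^t\big[ay(s)-bHe^{A(T-s)}\E_sy(T)\big]ds
\end{equation}
has a unique solution with $y(T)\in L^2$, and $\sup_t\E y(t)^2\le C\sup_t\E F(t)^2$. If $F$ is $\F^{w_0}_t$-adapted, so is $y$.
\end{lemma}
{\it Proof.} Let $y^0$ solve \eqref{resp} with $H=0$. Put $M_t=\E_ty(T)$ and $\Delta(t)=1+bH\int_t^Te^{(a+A)(T-s)}ds\ge1$. By variation of constants and integration by parts, solving \eqref{resp} amounts to finding a square-integrable martingale $M$ with
\[
\Delta(0)M_0+\int_0^T\Delta(t)\,dM_t=y^0(T).
\]
The unique solution is $M_0=\E_0y^0(T)/\Delta(0)$, $dM_t=\Delta(t)^{-1}d\,\E_ty^0(T)$. All the claims follow. \hfill$\Box$

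\medskip
For $f\in\U_0$, let $\KK f$ be the solution of \eqref{resp} with $F=\int_0^\cdot f\,ds$. The limiting cost $\bar J_0(u_0)$ is $J_0$ with $x^{(N)}$ replaced by the solution of \eqref{resp} for $F=x+\alpha\int_0^\cdot x_0\,ds$. It is continuous, quadratic and uniformly convex on $\U_0$. Its unique minimizer is $\tilde u_0$.

In the variables $\pi=P\bar x+k$ and $\varphi=p-Pq$, the NCE system of \cite[Lemma 3.3]{HWW} has constant coefficients. With the \emph{tracking error} $g=\hat x_0-\bar x$, it reads
\begin{equation}\label{nce}
\left\{\begin{aligned}
d\hat x_0&=[A_0\hat x_0-b_0p_0+C_0\hat z_0]\,dt+\hat z_0\,dW_0,&\hat x_0(T)&=\xi,\\
d\bar x&=[a\bar x-b\pi+\alpha\hat x_0]\,dt,&\bar x(0)&=x,\\
d\pi&=-A\pi\,dt+z_1\,dW_0,&\pi(T)&=H\bar x(T),\\
dp_0&=-[A_0p_0+Q_0g+\alpha\varphi]\,dt-C_0p_0\,dW_0,\quad&p_0(0)&=-H_0\hat x_0(0),\\
d\varphi&=[-a\varphi+Q_0g]\,dt+z_2\,dW_0,&\varphi(T)&=-Hq(T),\\
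dq&=[Aq+b\varphi]\,dt,&q(0)&=0.
\end{aligned}\right.
\end{equation}
The offset in \eqref{strategy} is $k=\pi-P\bar x$. It vanishes at $T$ and has drift $(bP-A)k+(Q-DP)\bar x-\alpha P\hat x_0$.

For $v\in\U_0$, let $h^v$ solve \eqref{major} with control $v$ and terminal value $0$. The standard BSDE estimate gives $\E\sup_t|h^v(t)|^2\le C\|v\|^2$. The solvability statement below is \cite[Theorem 3.1]{HWW}. We include a proof because we need the accompanying identities.

\begin{lemma}\label{solv}
System \eqref{nce} has a unique square-integrable $\F^{w_0}_t$-adapted solution. Moreover $\tilde u_0=-B_0R_0^{-1}p_0$, $\varphi=-Q_0\KK^*g$, and
\begin{equation}\label{foc}
R_0\langle\tilde u_0,v\rangle+H_0\hat x_0(0)h^v(0)+\langle Q_0g+\alpha\varphi,h^v\rangle=0,\qquad v\in\U_0.
\end{equation}
\end{lemma}
{\it Proof.} Take the states $\hat x_0,\bar x$ of the minimizer. Put $\pi(t)=He^{A(T-t)}\E_t\bar x(T)$ and $\varphi=-Q_0\KK^*g$, and define $p_0,q$ by their forward equations. Then \eqref{foc} is the first order condition for $\bar J_0$. By It\^o's formula for $p_0h^v$, it is equivalent to $R_0\tilde u_0+B_0p_0=0$.

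For $f\in\U_0$, put $y(t)=\int_0^te^{a(t-s)}f(s)ds$ and $f'(t)=f(t)+bHe^{A(T-t)}\E_ty(T)$. Then $y=\KK f'$, and $f\mapsto f'$ is onto by Lemma \ref{response}. Since $q(T)=b\int_0^Te^{A(T-t)}\varphi\,dt$, the relation $\varphi=-Q_0\KK^*g$ is equivalent to
\[
\langle\varphi,f\rangle+H\E[q(T)y(T)]+Q_0\langle g,y\rangle=0\quad\text{for all }f\in\U_0.
\]
This is the weak form of the fifth equation of \eqref{nce}, so we have a solution. Reading the same equivalences backwards, any solution yields a critical point of $\bar J_0$. This gives uniqueness. \hfill$\Box$

\medskip
Let $\Phi(t,s)=\exp\int_s^t\bar A(u)\,du$, and set
\[
\LL f(t)=\int_0^t\Phi(t,s)f(s)\,ds,\qquad \LL^*f(t)=\E_t\int_t^T\Phi(s,t)f(s)\,ds.
\]
The following process will turn out to be the marginal gain of $\mathcal A_0$ from a deviation that is not answered:
\begin{equation}\label{lambda}
\lambda=\alpha(\varphi+Q_0\LL^*g).
\end{equation}
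It is continuous and $\F^{w_0}_t$-adapted, $\Lambda:=\sup_t|\lambda(t)|$ is in $L^2$, and $\lambda(T)=-\alpha Hq(T)$. Our nondegeneracy condition, assumed only where stated, is
\begin{description}
\item[(H3)] $\mathbb P(q(T)\ne0)>0$.
\end{description}

When $C_0=0$, system \eqref{nce} can be solved by superposition. Delete its $dW_0$ terms to obtain a linear ODE $\dot U=\mathbf AU$ for $U=(\hat x_0,\bar x,\pi,p_0,\varphi,q)$. Let $V$ be the four-dimensional space of its solutions with $\pi(T)=H\bar x(T)$ and $\varphi(T)=-Hq(T)$.

\begin{lemma}\label{super}
Let $C_0=0$. For each $s\in[0,T]$ there is a unique $U^s\in V$ with $\hat x_0^s(T)=1$ and $\bar x^s(s)=p_0^s(s)=q^s(s)=0$. It is analytic in $s$. The solution of \eqref{nce} is
\begin{equation}\label{rep}
U(t)=U^\circ(t)+\int_0^tU^s(t)\,d\,\E_s\xi,
\end{equation}
where $U^\circ\in V$ satisfies the boundary conditions of \eqref{nce} with $\E\xi$ in place of $\xi$. If $\xi$ is not constant, then $q(T)$ and $g(T)$ have positive variance. In particular \emph{(H3)} then holds.
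\end{lemma}
{\it Proof.} Each of $U^s$ and $U^\circ$ is specified by four linear conditions on $V$. The homogeneous conditions force $U=0$. This is clear for $s=T$, and otherwise follows from Lemma \ref{solv}, applied on $[s,T]$ with $H_0=0$ in the case of $U^s$. Cramer's rule gives existence and analyticity.

Since $U^s(t)=e^{(t-T)\mathbf A}U^s(T)$, the right side of \eqref{rep} satisfies $dU=\mathbf AU\,dt+U^t(t)\,d\,\E_t\xi$. The $\bar x,p_0,q$ components of $U^t(t)$ vanish, and all boundary conditions hold. This proves \eqref{rep}.

As $s\uparrow T$ we have $g^s=1+O(T-s)$ on $[s,T]$. The last two equations of \eqref{nce} then give $q^s(T)=-\frac12bQ_0(T-s)^2+O((T-s)^3)$. So the analytic functions $s\mapsto g^s(T)$ and $s\mapsto q^s(T)$ have finitely many zeros. The last claim follows from the It\^o isometry. \hfill$\Box$

\section{$\epsilon$-Nash Equilibrium Analysis}

For a given profile, let $\RR_0=J_0(v^\circ)-\inf_{v\in\U_0}J_0(v)$. Let $\RR_1$ be the supremum, over $1\le i\le N$ and $u_i\in\U_i$, of the amount that $\mathcal A_i$ saves by switching to $u_i$ while the others keep their strategies.

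\begin{definition}\label{def}
An admissible $n$-profile is an \emph{$(\epsilon_0,\epsilon_1)$-implementation} of the NCE outcome if
\[
\RR_0\le\epsilon_0,\qquad \RR_1\le\epsilon_1,\qquad \|v^\circ\|^2\le\epsilon_1.
\]
We write $\epsilon^*(n,N)$ for the infimum of those $\epsilon$ for which an $(\epsilon,\epsilon)$-implementation exists.
\end{definition}
All our constructions have $v^\circ=0$. Allowing $v^\circ\neq0$ only strengthens the lower bounds. We now state the main results; their proofs are completed at the end of the section.

\begin{theorem}\label{t1}
Assume \emph{(H1)} and \emph{(H2)}.
\begin{enumerate}
\item[\rm(a)] $\epsilon^*(n,N)\le Cn^{-1/2}$ for all $1\le n\le N$.
\item[\rm(b)] Under \emph{(H3)}, $\epsilon^*(n,N)\ge cn^{-3/5}$ for all large $N$ and all $1\le n\le N$.
\item[\rm(c)] There are data satisfying \emph{(H1)--(H3)}, with $C_0=0$ and $\xi$ bounded, such that for each $\theta>0$ we have $\epsilon^*(n,N)\ge n^{-1/2-\theta}$ for all large $n$ and all $N\ge n$.
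\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
Assume \emph{(H1)}, \emph{(H2)}, $C_0=0$, and one of the following.
\begin{enumerate}
\item[\rm(G)] $\xi=\E\xi+\int_0^T\psi\,dW_0$ with a deterministic $\psi\ne0$ in $L^2(0,T)$. Put $r=0$.
\item[\rm(D)] $\xi$ is constant and \emph{(H3)} holds. Let $r\ge0$ be the order of vanishing of $g$ at $T$, which is finite.
\end{enumerate}
Then there are $c,C>0$ and $\bar\tau\in(0,1]$ with the following property. If $n\le N$ and
\begin{equation}\label{scales}
n^{-1/(5+4r)}\le\tau\le\bar\tau,\qquad \delta_0=\sqrt{\tau/n},\qquad \delta_1=\frac1{n\tau^{2+2r}},
\end{equation}
then a $(C\delta_0,C\delta_1)$-implementation exists and a $(c\delta_0,c\delta_1)$-implementation does not. Moreover,
\[
\epsilon^*(n,N)\asymp n^{-(3+2r)/(5+4r)}
\]
uniformly over all large $N$ and $1\le n\le N$.
\end{theorem}

\begin{remark}\emph{In case (G), the accuracy $O(N^{-1/2})$ of \cite{HWW} is attainable exactly when $n$ is at least of order $N^{5/6}$. If $n=N$ and we insist on $\epsilon_1=O(1/N)$, then taking $\tau$ constant shows that the best order of $\epsilon_0$ is exactly $N^{-1/2}$.}\end{remark}

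\subsection{The costs of the two kinds of players}

Averaging \eqref{minor} under \eqref{strategy} gives, when $\mathcal A_0$ plays $\tilde u_0+v$,
\begin{equation}\label{average}
x^{(N)}=\bar x+\alpha\LL h^v+m^v+\nu,\qquad m^v=\frac BN\sum_{i=1}^N\LL w_i^v.
\end{equation}
Here $\nu(t)=\Phi(t,0)(x^{(N)}(0)-x)+\sigma\int_0^t\Phi(t,s)\,dW^{(N)}(s)$ is centered and independent of $W_0$, and $\|\nu\|^2\le C/N$. Put $f^v=h^v-\alpha\LL h^v$ and $\W=\max_i\|w_i\|$.

\begin{lemma}\label{majorcost}
If $\|m^v\|=\infty$, then $J_0(v)=\infty$. Otherwise
\begin{equation}\label{cost}
J_0(v)=\bar J_0(\tilde u_0)-\langle\lambda,h^v\rangle-Q_0\langle g,m^v\rangle+\tfrac12\big\{R_0\|v\|^2+H_0h^v(0)^2+Q_0\|f^v-m^v-\nu\|^2\big\}.
\end{equation}
\end{lemma}
{\it Proof.} We have $x_0-x^{(N)}=g+(f^v-m^v-\nu)$. Expand the squares and use $\langle g,\nu\rangle=0$, \eqref{foc} and \eqref{lambda}. \hfill$\Box$

\medskip
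The next lemma says that the regret of the minor players is comparable to the energy of their corrections.

\begin{lemma}\label{minorcost}
For every admissible profile,
\[
\RR_1\le C\big(\W^2+\|v^\circ\|^2+N^{-1}\big),\qquad \W^2\le C\big(\RR_1+\|v^\circ\|^2+N^{-1}\big).
\]
The first inequality does not use \eqref{moment}.
\end{lemma}
{\it Proof.} Add $u'\in\U_i$ to the control process of $\mathcal A_i$. The processes $x_0$ and $w_l$, $l\ne i$, do not change. The changes $X$ of $x_i$ and $X'$ of $x^{(N)}$ start from $0$ and satisfy
\[
\dot X=AX+Bu'+DX',\qquad \dot X'=\bar AX'+N^{-1}(Bu'+bPX).
\]
By Gronwall's inequality, $\sup_t|X|+N\sup_t|X'|\le C(\int_0^T|u'|^2dt)^{1/2}$ pathwise. Hence $J_i$ changes by $\langle G_i,u'\rangle$, for some $G_i\in\U_i$, plus a quadratic form lying between $\frac R2\|u'\|^2$ and $C\|u'\|^2$. It follows that $\RR_1\asymp\max_i\|G_i\|^2$. The same estimate shows that
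\begin{equation}\label{grad}
\|G_i-\Gamma_i\|\le CN^{-1}(1+\W+\|v^\circ\|),\qquad \Gamma_i:=Ru_i+Bp_i,
\end{equation}
where
\[
p_i(t)=\E_t\Big[He^{A(T-t)}x_i(T)+Q\int_t^Te^{A(s-t)}(x_i-x^{(N)})(s)\,ds\Big].
\]
Put $y=x^{(N)}-\bar x$, $h=h^{v^\circ}$ and $\chi_i=p_i-Px_i-k$. Then $\Gamma_i=Rw_i+B\chi_i$, $\chi_i(T)=0$, and It\^o's formula gives
\begin{equation}\label{chi}
d\chi_i=\big[-A\chi_i-BPw_i+(Q-DP)y-\alpha Ph\big]dt+d(\text{martingale}).
\end{equation}
So $\|\chi_i\|\le C(\W+\|y\|+\|h\|)$. With \eqref{average} and \eqref{grad}, this proves the first inequality.

For the second, substitute $w_i=R^{-1}(\Gamma_i-B\chi_i)$ in \eqref{chi}. This gives $\|w_i\|\le C(\|\Gamma_i\|+\|y\|+\|h\|)$. Next, $p^{(N)}(t)=He^{A(T-t)}\E_tx^{(N)}(T)$ and $Bu^{(N)}=BR^{-1}\Gamma^{(N)}-bp^{(N)}$. Therefore $y$ solves \eqref{resp} with
\[
F(t)=x^{(N)}(0)-x+\sigma W^{(N)}(t)+\int_0^t\big(\alpha h+BR^{-1}\Gamma^{(N)}\big)ds.
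\]
Lemma \ref{response} yields $\|y\|\le C(N^{-1/2}+\|v^\circ\|+\max_i\|\Gamma_i\|)$. We conclude by \eqref{grad} and $\W^4\le\kappa$. \hfill$\Box$

\subsection{A deviation that is hard to detect}

Fix a function $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and $\int\beta^2=1$.

\begin{proposition}\label{deviation}
Let $0<\tau\le\min(1,T)$, $0<\eta\le1$ and $0<\theta<1$. Let $\zeta$ be $\F^{w_0}_{T-\tau}$-measurable with values in $\{-1,0,1\}$, and put $\DD=\{\zeta\ne0\}\times[T-\tau,T]$. If an admissible $n$-profile satisfies $\W^2+\|v^\circ\|^2+N^{-1}\le\omega\le1$, then
\begin{equation}\label{lower}
\begin{aligned}
\RR_0\ge{}&\eta\sqrt{\frac\tau n}\;\E\Big[\zeta\int_0^1\lambda(T-\tau+\tau s)\beta(s)\,ds\Big]\\
&-C\Big\{\eta\tau\sqrt\omega\,\|\one_\DD g\|+\frac{\eta\sqrt\omega}{\tau\sqrt n}+\frac{\eta^2}{n\tau^2}\Big\}-C_\theta\,\tau\omega^{1-\theta}.
\end{aligned}
\end{equation}
The constants do not depend on $\tau,\eta,\zeta$ or $\omega$.
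\end{proposition}
{\it Proof.} Define
\[
h(t)=\frac{\eta\zeta}{\sqrt{n\tau}}\,\beta\Big(\frac{t-T+\tau}\tau\Big),\qquad v=B_0^{-1}(\dot h-A_0h).
\]
Then $v\in\U_0$ and $h^v=h$, with zero martingale integrand. Also $h(0)=0$, $\|f^v\|\le C\eta/\sqrt n$ and $\|v\|\le C\eta/(\tau\sqrt n)$. Let $\mathcal A_0$ replace $v^\circ$ by $v^\circ+v$. Write
\[
w_i'=w_i^{v^\circ+v},\qquad d=m^{v^\circ+v}-m^{v^\circ},\qquad z=f^{v^\circ}-m^{v^\circ}-\nu,
\]
so that $\|z\|\le C\sqrt\omega$. Since $\phi_i$ is nonanticipative, $w_i'=w_i$ outside $\DD$.

The likelihood ratio of the observations of $\mathcal A_i$ is
\[
Z_i=\exp\Big(\frac\alpha\sigma\sum_{l\in\mathcal N_i}\int_0^Th\,dW_l-\frac{\alpha^2\eta^2\zeta^2}{2\sigma^2}\Big).
\]
That is, the law of $(W_0,w_i')$ under $\mathbb P$ is the law of $(W_0,w_i)$ under $Z_i\mathbb P$. Given $W_0$, the variable $Z_i$ is lognormal. So each of its moments is bounded, and $\E^{w_0}(Z_i-1)^2\le C\eta^2$. With $X_i=\int_0^Tw_i^2dt$, H\"older's inequality and \eqref{moment} give
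\[
\|w_i'\|^2=\E[Z_iX_i]\le(\E X_i)^{1-\theta}(\E X_i^2)^{\theta/2}(\E Z_i^{2/\theta})^{\theta/2}\le C_\theta\,\omega^{1-\theta}.
\]
On processes supported in $[T-\tau,T]$, the operator $\LL$ has norm at most $C\tau$. Hence
\begin{equation}\label{d1}
\|d\|\le C_\theta\,\tau\omega^{(1-\theta)/2}.
\end{equation}

The term of \eqref{cost} that is linear in $d$ needs a better estimate. The process $\one_\DD\LL^*g$ depends only on $W_0$. Its norm is at most $C\tau\|\one_\DD g\|$, because $\{\zeta\ne0\}\in\F_{T-\tau}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{d2}
|\langle g,d\rangle|=\Big|\frac BN\sum_{i=1}^N\E\Big[(Z_i-1)\int_0^T\one_\DD(\LL^*g)\,w_i\,dt\Big]\Big|\le C\eta\tau\sqrt\omega\,\|\one_\DD g\|.
\end{equation}
Finally, Lemma \ref{majorcost} gives
\begin{align*}
J_0(v^\circ)-J_0(v^\circ+v)={}&\langle\lambda,h\rangle+Q_0\langle g,d\rangle-R_0\langle v^\circ,v\rangle-\tfrac12R_0\|v\|^2\\
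&-Q_0\langle z,f^v-d\rangle-\tfrac12Q_0\|f^v-d\|^2.
\end{align*}
The first term on the right is the first term of \eqref{lower}. The others are controlled by \eqref{d1}, \eqref{d2} and the bounds on $v^\circ$, $v$, $f^v$ and $z$. \hfill$\Box$

\begin{lemma}\label{nonexist}
Assume \emph{(H3)}, and suppose that for some $r\ge0$ we have $\|\one_{[T-\tau,T]}g\|\le C\tau^{r+1/2}$ for all $\tau\in(0,T]$. Then there are $c,\bar\tau>0$ such that no $(c\delta_0,c\delta_1)$-implementation exists in the range \eqref{scales}. Moreover $\epsilon^*(n,N)\ge c'n^{-(3+2r)/(5+4r)}$ for some $c'>0$, all large $N$ and all $n\le N$.
\end{lemma}
{\it Proof.} Take $\zeta=\sgn\lambda(T-\tau)$. By dominated convergence, the expectation in \eqref{lower} tends to $\E|\lambda(T)|\int\beta>0$ as $\tau\to0$. So it exceeds some $c_0>0$ when $\bar\tau$ is small.

In the range \eqref{scales}, with $\bar\tau\le1$, we have $n^{-1}\le\bar\tau^2\delta_1$ and $\delta_1\le\min(\delta_0,\tau^3)$. For a $(c\delta_0,c\delta_1)$-implementation, Lemma \ref{minorcost} gives
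\[
\W^2+\|v^\circ\|^2+N^{-1}\le C(c+\bar\tau^2)\delta_1.
\]
Given $\eta$, we may therefore take $\omega=\eta^2\delta_1$ once $c$ and $\bar\tau$ are small. Each of the three terms in braces in \eqref{lower} is then at most $C\eta^2\delta_0$. With $\theta=1/(10+8r)$, the last term is controlled by
\[
\frac{\tau\omega^{1-\theta}}{\delta_0}\le\frac{n^\theta\tau\delta_1}{\delta_0}=n^{\theta-1/2}\tau^{-3/2-2r}\le n^{\theta-1/(5+4r)}\le\sqrt{\bar\tau}.
\]
Thus $\RR_0\ge(c_0\eta-C\eta^2-C\sqrt{\bar\tau})\delta_0$. Choose $\eta$ small, and then $\bar\tau$ and $c$ small. This contradicts $\RR_0\le c\delta_0$.

At $\tau=n^{-1/(5+4r)}$ we have $\delta_0=\delta_1=n^{-(3+2r)/(5+4r)}$. This proves the last claim for $n\ge n_0:=\lceil\bar\tau^{-5-4r}\rceil$. For $n<n_0\le N$, use $\epsilon^*(n,N)\ge\epsilon^*(n_0,N)$, which holds because signals can be ignored. \hfill$\Box$

\subsection{Review strategies}

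In this subsection $v^\circ=0$ and the sets $\mathcal N_i$ are arbitrary. Fix $0<\tau_0<\min(1,T)$. Put $\tau_j=2^{-j}\tau_0$ and $t_j=T-\tau_j$ for $j\ge0$, and $t_{-1}=0$. At time $t_j$, player $\mathcal A_i$ computes
\[
S_{ij}=\frac1{\alpha n}\sum_{l\in\mathcal N_i}\int_{t_{j-1}}^{t_j}\lambda\,(dY_l-\alpha\hat x_0\,dt).
\]
Since the laws of the observations are equivalent, one Borel version of $S_{ij}$ serves for all $v$. Given $W_0$, the variable $S_{ij}$ is normal, with mean and variance
\[
\ell_j=\int_{t_{j-1}}^{t_j}\lambda h^v\,dt,\qquad s_j^2=\frac{\sigma^2}{\alpha^2n}\int_{t_{j-1}}^{t_j}\lambda^2\,dt\le\frac{C\Lambda^2\tau_j}n.
\]
Note that $\sum_j\E\ell_j=\langle\lambda,h^v\rangle$.

The response takes place in $(t_j,t_{j+1})$. Let $\beta_j$ be a smooth $\F^{w_0}_{t_j}$-measurable function supported in that interval, with $\int\beta_j^2=1$ and $\int\dot\beta_j^2\le C\tau_j^{-2}$. Put $\gamma_j=\E_{t_j}\int g\beta_j\,dt$. For amplitudes $M_{ij}$ known to $\mathcal A_i$ at time $t_j$, define
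\[
w_i=B^{-1}\sum_{j\ge0}M_{ij}(\dot\beta_j-\bar A\beta_j).
\]
Then $m^v=\sum_jM^{(N)}_j\beta_j$, and by the conditional Minkowski inequality
\begin{equation}\label{energy}
\Big\{\E^{w_0}\Big(\int_0^Tw_i^2\,dt\Big)^2\Big\}^{1/2}\le C\sum_j\tau_j^{-2}\big(\E^{w_0}M_{ij}^4\big)^{1/2}.
\end{equation}
Since $\|m^v\|\le\|f^v-m^v-\nu\|+C\|v\|+\|\nu\|$, the last term of \eqref{cost} is at least $c_*\|m^v\|^2-C/N$ for a fixed $c_*>0$. All our amplitudes will satisfy $\E[\gamma_jM_{ij}]=0$ when $v=0$, so that $\langle g,m^0\rangle=0$. Lemma \ref{majorcost} then gives, whenever $J_0(v)<\infty$,
\begin{equation}\label{review}
J_0(0)-J_0(v)\le\sum_j\E\Big[\ell_j+Q_0\gamma_jM_j^{(N)}-c_*\big(M_j^{(N)}\big)^2\Big]+C\big(\W^2+N^{-1}\big).
\end{equation}
Here the amplitudes are those realized under $v$.

So the gain $\ell_j$ can be offset by either the quadratic or the linear term. The first method is always available. The second is cheaper when $\gamma_j$ is not too small. We shall use the bound $\E[((|G|-u)^+)^p]\le C_pe^{-u^2/2}$ for a standard normal $G$, $u\ge0$ and $p=2,4$.

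\begin{lemma}\label{quadratic}
For all $n\le N$ there is a $(Cn^{-1/2},Cn^{-1/2})$-implementation.
\end{lemma}
{\it Proof.} Rescale two fixed orthonormal functions in $C_c^\infty(0,1)$ to $(t_j,t_{j+1})$. On their span, $\gamma_j$ is a linear form with $\F^{w_0}_{t_j}$-measurable coefficients. We can therefore choose a measurable unit vector $\beta_j$ in the span with $\gamma_j=0$. Put
\[
L_j=3s_j\sqrt j,\qquad M_{ij}=2\sqrt{(S_{ij}-L_j)^+/c_*}.
\]
Given $W_0$, we have $S_{ij}\ge\ell_j$ with probability at least $1/2$. Hence
\[
c_*\E^{w_0}\big(M_j^{(N)}\big)^2\ge c_*\big(\E^{w_0}M_j^{(N)}\big)^2\ge\ell_j-L_j.
\]
The sum in \eqref{review} is thus at most $\sum_j\E L_j\le Cn^{-1/2}$.

For $v=0$ we have $(\E^{w_0}M_{ij}^4)^{1/2}\le Cs_je^{-9j/4}\le Cs_j\tau_j^2$. By \eqref{energy}, $\W^2\le Cn^{-1/2}$ and $\E(\int w_i^2dt)^2\le C/n$. So the profile is admissible for large $n$, and \eqref{review} and Lemma \ref{minorcost} give the claim. For the remaining bounded range of $n$, take $w_i=0$. Then $\RR_0$ and $\RR_1$ are bounded, by Lemmas \ref{majorcost} and \ref{minorcost}. \hfill$\Box$

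\begin{lemma}\label{linear}
Let $\beta_j(t)=(2/\tau_j)^{1/2}\beta(2(t-t_j)/\tau_j)$. Suppose that, for some $r\ge0$ and some choice of $\tau_0$, all $\gamma_j$ are almost surely nonzero and
\begin{equation}\label{smallball}
\sup_j\E\Big[\Lambda^{5/4}\big|\tau_j^{r+1/2}/\gamma_j\big|^{1/2}\Big]<\infty.
\end{equation}
Then, for $\bar\tau$ small, a $(C\delta_0,C\delta_1)$-implementation exists in the range \eqref{scales}.
\end{lemma}
{\it Proof.} Put $\mu=\delta_1/\delta_0=n^{-1/2}\tau^{-5/2-2r}\le1$, and define
\[
\rho_j=\frac{s_j}{\mu\tau_j^2\gamma_j^2},\qquad L_j=2s_j\sqrt{\log^+\rho_j},\qquad M_{ij}=-\frac{\sgn(S_{ij})\,(|S_{ij}|-L_j)^+}{Q_0\gamma_j}.
\]
Then $|S_{ij}+Q_0\gamma_jM_{ij}|\le L_j$, so the sum in \eqref{review} is at most $\sum_j\E L_j$. For $v=0$, symmetry gives $\E[\gamma_jM_{ij}]=0$, and the Gaussian bound gives
\begin{equation}\label{amp}
\tau_j^{-2}\big(\E^{w_0}M_{ij}^4\big)^{1/2}\le\frac{Cs_j^2}{\tau_j^2\gamma_j^2}\,e^{-\log^+\rho_j}=C\mu s_j\min(\rho_j,1).
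\end{equation}
Let $\Psi(u)=\min(u,1)+\sqrt{\log^+u}$. We claim that
\begin{equation}\label{sum}
\sum_j\E[s_j\Psi(\rho_j)]\le C\delta_0.
\end{equation}
Put $\Theta_j=\Lambda\tau_j^{1+2r}/\gamma_j^2$. Then $\rho_j\le C\Theta_j(\tau/\tau_j)^{5/2+2r}$, and $\E[\Lambda\Theta_j^{1/4}]\le C$ by \eqref{smallball}. If $\tau_j\ge\tau$, the inequality $\Psi(u)\le Cu^{1/4}$ gives
\[
\E[s_j\Psi(\rho_j)]\le C\sqrt{\tau_j/n}\,(\tau/\tau_j)^{5/8}=C\delta_0(\tau/\tau_j)^{1/8}.
\]
If $\tau_j<\tau$, then $\Psi(\rho_j)\le C\big(1+\Theta_j^{1/4}+\sqrt{\log(\tau/\tau_j)}\big)$, and so
\[
\E[s_j\Psi(\rho_j)]\le C\delta_0(\tau_j/\tau)^{1/4}.
\]
Summing the two geometric series proves \eqref{sum}.

It follows that $\sum_j\E L_j\le C\delta_0$. By \eqref{energy} and \eqref{amp}, $\W^2\le C\mu\delta_0=C\delta_1$ and
\[
\E\Big(\int_0^T w_i^2\,dt\Big)^2\le C\,\E\Big(\sum_js_j\Big)^2\le C/n.
\]
Since $n\ge\bar\tau^{-5}$, the profile is admissible for small $\bar\tau$. As $N^{-1}\le\delta_1\le\delta_0$, the claim follows from \eqref{review} and Lemma \ref{minorcost}. \hfill$\Box$

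\begin{remark}\label{mirrlees}\emph{Without \eqref{moment} the lower bounds are false, by the device of Mirrlees \cite{Mir}. Take $\beta_j$ as in Lemma \ref{quadratic}, put $d_j=\tau_j^3/N^2$, and define $M_{ij}\ge0$ by
\[
c_*M_{ij}^2=Nd_j\exp\big(S_{ij}/d_j-s_j^2/(2d_j^2)\big).
\]
Since $(M_j^{(N)})^2\ge N^{-2}\sum_iM_{ij}^2$, we get $c_*\E^{w_0}(M_j^{(N)})^2\ge d_je^{\ell_j/d_j}\ge\ell_j$. Also $\W^2\le CN\sum_jd_j\tau_j^{-2}\le C/N$. Hence $\RR_0+\RR_1\le C/N$, even for $n=1$.}\end{remark}

\subsection{Proofs of the main results}

\emph{Proof of Theorem} \ref{t1}. Part (a) is Lemma \ref{quadratic}. Since $\sup_t\E g(t)^2<\infty$, part (b) is Lemma \ref{nonexist} with $r=0$.

For part (c) we construct events on which $g$ is nearly zero while $\lambda$ is not. On these events the linear term in \eqref{review} is of almost no use. Take $A=D=C_0=0$, and let all other coefficients and all weights equal $1$. The ODE defining $V$ becomes
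\[
\dot{\hat x}_0=\hat x_0-p_0,\quad \dot{\bar x}=\hat x_0-\pi,\quad\dot\pi=0,\quad \dot p_0=-p_0-g-\varphi,\quad\dot\varphi=g,\quad\dot q=\varphi.
\]
So $V$ contains the solution $U^*$ given by
\[
\hat x_0=\bar x=\pi=p_0=1,\qquad\varphi=-1,\qquad q(t)=1+T-t.
\]
It has $g=0$, but it violates the initial conditions of \eqref{nce}. We use $\xi$ to steer the system close to it.

Define $\mathcal B:V\to\mathbb R^2$ by $\mathcal BU=(p_0(0)+\hat x_0(0),\,q(0))$. As $T\to0$, the solutions of Lemma \ref{super} with $s=0$ and $s=T$ satisfy
\[
\mathcal BU^0=(1+O(T),\,0),\qquad q^T(0)=\tfrac12T^2+O(T^3).
\]
Fix $T<1$ so small that $\mathcal BU^0$ and $\mathcal BU^T$ are linearly independent. By continuity, so are $\mathcal BU^{T_1}$ and $\mathcal BU^{T_2}$ for some $0<T_1<T_2<T$. We can thus write
\[
U^*=U^\circ+c_1U^{T_1}+c_2U^{T_2},\qquad U^\circ\in V,\quad\mathcal BU^\circ=0,\quad c_1,c_2\in\mathbb R.
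\]
Let $K$ be $\F^{w_0}_{T_1/2}$-measurable with $\mathbb P(K=l)=1/(l(l+1))$ for $l\ge1$. Put $T_0=\min(T_1/2,\,T_2-T_1)$ and
\[
\varsigma_j=\sgn\big(W_0(T_j)-W_0(T_j-2^{-K}T_0)\big),\qquad j=1,2.
\]
Our data are
\[
x_{i0}=\bar x^\circ(0),\qquad\xi=\hat x_0^\circ(T)+c_1\varsigma_1+c_2\varsigma_2.
\]
Given $K$, the $\varsigma_j$ are independent fair signs. So $U^\circ$ is the function that appears in \eqref{rep}. Since $\mathcal BU^*\ne0$, the bounded variable $\xi$ is not constant, and (H3) holds by Lemma \ref{super}.

The martingale $\E_s\varsigma_j$ moves only during $[T_j-2^{-K}T_0,\,T_j]$, and $U^s$ is Lipschitz in $s$. By \eqref{rep} and the It\^o isometry,
\[
\E\Big[\one_{\{K=l\}}\big|U(t)-U^\circ(t)-c_1\varsigma_1U^{T_1}(t)-c_2\varsigma_2U^{T_2}(t)\big|^2\Big]\le C4^{-l},\qquad T_2\le t\le T.
\]
The event $E_l=\{K=l,\ \varsigma_1=\varsigma_2=1\}$ lies in $\F^{w_0}_{T_2}$ and has probability $1/(4l(l+1))$. On $\DD=E_l\times[T_2,T]$ we obtain $\|\one_\DD(U-U^*)\|\le C2^{-l}$. As $\lambda=\varphi+\LL^*g$, it follows that
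\[
\|\one_\DD g\|+\|\one_\DD(\lambda+1)\|\le C2^{-l}.
\]

It suffices to treat $0<\theta<1/2$. Suppose that an $(\epsilon,\epsilon)$-implementation exists with $\epsilon=n^{-1/2-\theta}$. By Lemma \ref{minorcost}, Proposition \ref{deviation} applies with $\omega=C\epsilon$ when $n$ is large. Take $l=\lceil\log_2n\rceil$, $\tau=T-T_2$, $\eta=1$ and $\zeta=-\one_{E_l}$. Then
\[
\epsilon\ge\RR_0\ge\frac c{\sqrt n\,(\log n)^2}-Cn^{-3/4}-C_\theta\,n^{-(1/2+\theta)(1-\theta)}.
\]
Since $(1/2+\theta)(1-\theta)>1/2$, this is false for large $n$. \hfill$\Box$

\medskip
\emph{Proof of Theorem} \ref{t2}. We check the hypotheses of Lemmas \ref{nonexist} and \ref{linear}.

In case (G), Lemma \ref{super} gives (H3), so Lemma \ref{nonexist} applies with $r=0$. By \eqref{rep}, the values of $g$ and $\lambda$, and all $\gamma_j$, are constants plus Wiener integrals. By Fernique's theorem, the supremum $\Lambda$ of the continuous Gaussian process $\lambda$ has all moments. Also,
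\[
(2/\tau_j)^{1/2}\gamma_j\longrightarrow g(T)\int_0^1\beta\,ds\quad\text{in }L^2\text{ as }\tau_j\to0,
\]
and the limit has positive variance by Lemma \ref{super}. For small $\tau_0$, the normal variables $\gamma_j/\sqrt{\tau_j}$ therefore have uniformly bounded densities. Hence $\sup_j\E|\gamma_j/\sqrt{\tau_j}|^{-3/4}<\infty$. H\"older's inequality with exponents $3$ and $3/2$ gives \eqref{smallball}.

In case (D), the solution of \eqref{nce} is deterministic and analytic in $t$. If $g$ vanished identically, then $\varphi=-Q_0\KK^*g=0$ and $q=0$, contrary to (H3). So $r$ is finite, and near $T$ the function $g$ has constant sign and $|g(t)|\asymp(T-t)^r$. Thus Lemma \ref{nonexist} applies. Since $\beta\ge0$, we also have $|\gamma_j|\asymp\tau_j^{r+1/2}$ for small $\tau_0$, which gives \eqref{smallball}.

The two lemmas prove the statement about \eqref{scales} and the lower bound on $\epsilon^*$. The upper bound follows by taking $\tau=n^{-1/(5+4r)}$ for large $n$, and from Lemma \ref{quadratic} for bounded $n$. \hfill$\Box$

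\section{Conclusion}

Under (H1) and (H2), the NCE outcome of \cite{HWW} can be sustained without any announcement by the major player. Among profiles of the form \eqref{strategy} that satisfy \eqref{moment} and use all $N$ signals, $1/2$ is the best exponent valid for all data. Under (H3), no exponent above $3/5$ is possible, and $3/5$ is attained in the Gaussian case (G) with $C_0=0$.

Two questions remain open. For $C_0\ne0$, Lemma \ref{linear} gives the rate $n^{-3/5}$ under the small-ball condition \eqref{smallball} with $r=0$, but we have not verified that condition in this case. We have also not treated strategies by which minor players monitor and punish one another; extending the lower bounds to them would require a closed-loop version of Lemma \ref{minorcost}.

\end{document}
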